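# Musec without Regret: A Short Convergence Proof for Momentum Spectral Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Musec is a variant of the Muon optimizer that clips the singular values of the momentum matrix. Liu, Wang and Luo (2026) proved that it finds Goldstein stationary points of weakly convex stochastic objectives, using a reduction to online learning. We give a short direct proof of their theorem. Up to two endpoint terms, the gradients added to the momentum during an epoch equal what decay and clipping remove from it. Expanding one square bounds the total amount removed over the whole run. No online losses, regret bound or comparator are needed. The proof also allows every momentum parameter $\beta\in(0,1]$, and it lowers the leading term of Musec's oracle complexity from $\mathcal O(r^{3/2}\delta^{-1}\epsilon^{-3})$ to $\mathcal O(r\delta^{-1}\epsilon^{-3})$, where $r$ is the smaller matrix dimension.

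## 1 Introduction

Optimizers that act on the singular values of a momentum matrix are now widely used to train language models. Muon (Jordan et al., 2024) sets the nonzero singular values to one. Musec (Liu et al., 2026) truncates them at a threshold $D$ and carries the truncated matrix into the next step.

The theory of Musec concerns the problem

$$
\min_{W\in\mathbb R^{m\times n}} f(W)=\mathbb E_{\xi\sim\mathcal P}[F(W;\xi)],
$$

where $f$ is $\rho$-weakly convex and may be nonsmooth. The method runs for $K$ epochs of length $T$ and forms the epoch averages $\overline W^{(k)}$. With the notation of Section 3, its stationarity error is

$$
\mathcal E:=\mathbb E\Big[\frac1K\sum_{k=1}^K \operatorname{dist}\big(0,\partial_\delta f(\overline W^{(k)})\big)\Big].
$$

The main theorem of Liu et al. (2026, Theorem 4.3) states that if $\eta\le1/\rho$, $\beta\le1/8$, $\gamma=\beta/\eta$ and $\delta\ge\eta TD\sqrt r$, then

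$$
\mathcal E\le \frac{\sigma}{\sqrt T}+\Big(1+\frac{2r}{\beta T}\Big)D+\frac{\beta L^2}{D}+\frac{\gamma\Delta_f}{\beta DTK}. \tag{1}
$$

Their proof identifies the momentum update with projected online gradient descent on auxiliary quadratic losses. It then derives a regret bound and applies it in each epoch against a random comparator chosen in hindsight. We show that this reduction can be dropped. Our contributions are the following.

- We prove (1) from one expanded square and one telescoping identity. The complete argument is in Appendices A.1 and A.2, and it invokes no earlier convergence result.
- The same argument gives a sharper bound, without the restriction $\beta\le1/8$ (Theorem 4.2). This saves a factor $\sqrt r$ in the leading term of the oracle complexity (Corollary 4.3).

**Closest work.** The algorithm and the bound (1) are due to Liu et al. (2026), whose proof is the only earlier one we know. It follows Cutkosky et al. (2023) and Ji and Yuan (2026). From this line of work we keep two steps: applying weak convexity at the new iterate, and certifying stationarity by an epoch average of subgradients. An energy combining the objective with the squared momentum was used by Mai and Johansson (2020, 2021). Our observation is that the same energy also pays for everything that clipping removes, and that this suffices for (1). Appendix B compares the proofs.

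**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 explains the argument and states the results. Section 5 concludes, and the appendix contains the proofs.

## 2 Related Work

**Matrix-Aware Optimizers.** Jiang, Semenov and Stich (2026) studied spectral clipping as a post-processing step for a base optimizer. For nonsmooth nonconvex objectives, Jiang, Mhammedi, Mohri and Mokhtari (2026) analyzed the matrix methods Pion and Leon, and Li and Tsuchiya (2026) analyzed Muon with finitely many Newton–Schulz steps. Both nonsmooth analyses rest on regret bounds, and they concern updates other than Musec.

**Nonconvex Nonsmooth Optimization.** Zhang et al. (2020) obtained finite-time guarantees for the stationarity notion of Goldstein (1977). Cutkosky et al. (2023) reached the optimal stochastic rate $\mathcal O(\delta^{-1}\epsilon^{-3})$ through online-to-nonconvex conversion, which Ji and Yuan (2026) derandomized for weakly convex objectives.

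Mai and Johansson (2021) analyzed the Euclidean analogue of the Musec recursion without online learning. Their Lemma 3.2 is an energy inequality close to ours, but it has no term for the clipped-off part. Their stationarity guarantee uses a larger Lyapunov function built from the Moreau envelope and requires $D\ge2L$. The bound (1) is informative only when $D<L$.

Two other ingredients have precedents elsewhere. Bounding the total reflection of a process kept in a convex set by expanding its squared norm is a classical device for the Skorokhod problem (Tanaka, 1979). Bounding an average of gradients by telescoping the iteration underlies the gradient equilibrium theory of Angelopoulos et al. (2025).

## 3 Preliminaries and Background

### 3.1 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and we measure all distances in this norm. Let $r=\min(m,n)$ and $x_+=\max(x,0)$. If $X=U\operatorname{Diag}(s_1,\dots,s_r)V^\top$ is a singular value decomposition, set

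$$
\operatorname{Clip}(X,D)=U\operatorname{Diag}\big(\min(s_1,D),\dots,\min(s_r,D)\big)V^\top .
$$

The Clarke subdifferential is $\partial f$, and the Goldstein subdifferential is

$$
\partial_\delta f(W)=\operatorname{conv}\bigcup_{\|W'-W\|\le\delta}\partial f(W').
$$

### 3.2 Problem Formulation

The following two assumptions are in force throughout.

**Assumption 3.1.** The function $f$ is Lipschitz, $\Delta_f:=f(W_0)-\inf f$ is finite, and $f$ is $\rho$-weakly convex. That is, for all $W,W'$ and all $H\in\partial f(W)$,

$$
f(W')\ge f(W)+\langle H,W'-W\rangle-\frac\rho2\|W'-W\|^2 .
$$

**Assumption 3.2.** At every $W$, the oracle output $G=G(W;\xi)$ satisfies

$$
\mathbb E G\in\partial f(W),\qquad \mathbb E\|G-\mathbb EG\|^2\le\sigma^2,\qquad \mathbb E\|G\|^2\le L^2 .
$$

Liu et al. take each $F(\cdot;\xi)$ to be $L$-Lipschitz, and they use this in the form $\|G\|\le L$ in the proof of their Lemma 4.2. Our second-moment condition is weaker. Appendix C shows that their hypothesis must be read as a condition on the oracle, since (1) is false otherwise.

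### 3.3 The Musec Optimizer

Fix $W_0$, parameters $\eta,D>0$ and $\beta\in(0,1]$, and positive integers $K,T$. Put $N=KT$. For $t=0,\dots,N-1$, Musec draws an independent sample $\xi_t\sim\mathcal P$, queries $G_t=G(W_t;\xi_t)$, and sets

$$
\widehat M_t=(1-\beta)M_{t-1}+\beta G_t,\qquad M_t=\operatorname{Clip}(\widehat M_t,D),\qquad W_{t+1}=W_t-\eta M_t,
$$

except that $\widehat M_0=G_0$. In particular, $\|M_t\|\le\sqrt rD$ for all $t$.

Let $I_k=\{(k-1)T+1,\dots,kT\}$. The output is drawn uniformly from the averages

$$
\overline W^{(k)}=\frac1T\sum_{t\in I_k}W_{t-1},\qquad k=1,\dots,K.
$$

For the analysis we also define $G_N$, $\widehat M_N$ and $M_N$ by one further step, which does not affect the output. For $t\ge1$ we write

$$
H_t=\mathbb E[G_t\mid\xi_0,\dots,\xi_{t-1}]\in\partial f(W_t).
$$

## 4 Methodology

### 4.1 The Discarded Momentum

Step $t\ge1$ adds $\beta G_t$ to the momentum and removes two things. Decay removes $\beta M_{t-1}$, and clipping removes $R_t:=\widehat M_t-M_t$. We call their sum

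$$
Q_t:=\beta M_{t-1}+R_t
$$

the *discarded momentum*. Thus $M_t=M_{t-1}+\beta G_t-Q_t$, and summing over an epoch gives

$$
\beta\sum_{t\in I_k}G_t=M_{kT}-M_{(k-1)T}+\sum_{t\in I_k}Q_t. \tag{2}
$$

The two endpoint terms are bounded. So the average gradient over a long epoch can be large only if much momentum is discarded.

### 4.2 Convergence Analysis

Our only lemma bounds the momentum discarded during the whole run. It does not involve the epochs.

**Lemma 4.1.** *If $\eta\le1/\rho$ and $\beta\in(0,1]$, then*

$$
\mathbb E\Big[\|M_N\|+\sum_{t=1}^N\|Q_t\|\Big]\le\frac{(r+1+\beta N)D}{2}+\frac{N\beta^2L^2}{2D}+\frac{\beta\Delta_f}{\eta D}.
$$

Applying the triangle inequality to (2) then gives the main result.

**Theorem 4.2.** *If $\eta\le1/\rho$, $\beta\in(0,1]$ and $\delta\ge\eta TD\sqrt r$, then*

$$
\mathcal E\le\frac{\sigma}{\sqrt T}+\Big(\frac12+\frac{c}{\beta T}\Big)D+\frac{\beta L^2}{2D}+\frac{\Delta_f}{\eta DTK},
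\qquad c:=2\sqrt r+\frac{(\sqrt r-1)^2}{2K}. \tag{3}
$$

Since $c\le2\sqrt r+(\sqrt r-1)^2=r+1\le2r$ and $\gamma/\beta=1/\eta$, **the bound (3) implies (1) term by term.** It also gives a better oracle complexity.

**Corollary 4.3.** *Let $\delta>0$ and $0<\epsilon\le L$. Choose*

$$
D=\frac\epsilon4,\qquad \beta=\frac{D^2}{L^2},\qquad T=\Big\lceil\max\Big\{\frac{3\sqrt r}{\beta},\frac{\rho\delta}{\sqrt rD}\Big\}\Big\rceil,
$$

$$
K=\Big\lceil\sqrt r\max\Big\{1,\frac{\Delta_f}{\delta D}\Big\}\Big\rceil,\qquad \eta=\frac{\delta}{\sqrt rDT}.
$$

*Then $\mathcal E\le\epsilon$, and the number of oracle calls is*

$$
N=\mathcal O\left(\Big(\frac{rL^2}{\epsilon^2}+\frac{\rho\delta}{\epsilon}\Big)\Big(1+\frac{\Delta_f}{\delta\epsilon}\Big)\right).
$$

*Remark 4.4.* When $\delta\epsilon\le\Delta_f$ and $\rho=\mathcal O(rL^2\delta^{-1}\epsilon^{-1})$, this is $\mathcal O(rL^2\Delta_f\delta^{-1}\epsilon^{-3})$. Retuning (1) cannot give this rate. If the right side of (1) is at most $\epsilon$, then $T\ge8rL^2/\epsilon^2$ by the AM–GM inequality, and $K\ge\sqrt r\Delta_f/(\delta\epsilon)$ by the constraint on $\delta$. Together these force the factor $r^{3/2}$. The improvement is specific to Musec, as dimension-free rates are known for other methods (Cutkosky et al., 2023).

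## 5 Conclusion

The convergence theorem for Musec follows from accounting for what enters and leaves its momentum. Only two facts about spectral clipping are used: $\|M_t\|\le\sqrt rD$ and $\langle M_t,R_t\rangle\ge D\|R_t\|$. As in the original theorem, the guarantee is for exact clipping and does not cover the Soft Musec approximation.

## Appendix

Appendix A proves the results of Section 4. Appendices B and C compare the argument with the original one and discuss the oracle assumption. Neither is needed for the proofs.

## A Convergence Analysis

All expectations below are finite, because $M_t$ and $W_t$ are bounded and $G_t$ is square integrable.

### A.1 Proof of Lemma 4.1

Let $t\ge1$, and let $s_1,\dots,s_r$ be the singular values of $\widehat M_t$. The matrices $M_t$ and $R_t$ share its singular vectors, and their singular values are $\min(s_i,D)$ and $(s_i-D)_+$. Hence

$$
\langle M_t,R_t\rangle=D\sum_i(s_i-D)_+\ge D\|R_t\|.
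$$

Squaring both sides of $M_t+R_t=(1-\beta)M_{t-1}+\beta G_t$ therefore gives

$$
\|M_t\|^2+2D\|R_t\|\le(1-\beta)^2\|M_{t-1}\|^2+2\beta(1-\beta)\langle G_t,M_{t-1}\rangle+\beta^2\|G_t\|^2. \tag{4}
$$

The matrix $M_{t-1}=(W_{t-1}-W_t)/\eta$ is determined by $\xi_0,\dots,\xi_{t-1}$. By weak convexity at $W_t$ and $\rho\eta\le1$,

$$
\mathbb E\langle G_t,M_{t-1}\rangle=\mathbb E\langle H_t,M_{t-1}\rangle\le\frac1\eta\,\mathbb E[f(W_{t-1})-f(W_t)]+\frac12\,\mathbb E\|M_{t-1}\|^2 .
$$

Insert this into the expectation of (4). The coefficient of $\mathbb E\|M_{t-1}\|^2$ becomes $(1-\beta)^2+\beta(1-\beta)=1-\beta$. Summing over $t=1,\dots,N$ and using $\|M_0\|^2\le rD^2$, we get

$$
\mathbb E\Big[\|M_N\|^2+\sum_{t=1}^N\big(\beta\|M_{t-1}\|^2+2D\|R_t\|\big)\Big]\le rD^2+N\beta^2L^2+\frac{2\beta\Delta_f}{\eta}.
$$

Apply $x^2\ge2Dx-D^2$ to each square on the left, and divide by $2D$. The lemma follows because $\|Q_t\|\le\beta\|M_{t-1}\|+\|R_t\|$. ∎

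### A.2 Proof of Theorem 4.2

Any two of $W_{(k-1)T},\dots,W_{kT}$ are at distance at most $\eta TD\sqrt r\le\delta$. So each of them is within $\delta$ of $\overline W^{(k)}$, and

$$
\frac1T\sum_{t\in I_k}H_t\in\partial_\delta f(\overline W^{(k)}).
$$

The martingale differences $G_t-H_t$ are orthogonal in mean square, so $\mathbb E\|\sum_{t\in I_k}(G_t-H_t)\|\le\sigma\sqrt T$. Consequently,

$$
\begin{aligned}
\mathcal E&\le\frac\sigma{\sqrt T}+\frac1N\sum_{k=1}^K\mathbb E\Big\|\sum_{t\in I_k}G_t\Big\|\\
&\le\frac\sigma{\sqrt T}+\frac1{\beta N}\left((2K-1)\sqrt rD+\mathbb E\Big[\|M_N\|+\sum_{t=1}^N\|Q_t\|\Big]\right).
\end{aligned}
$$

The second line is the triangle inequality in (2). Of the $2K$ endpoint terms, we kept $M_N$ and bounded each of the others by $\sqrt rD$. Lemma 4.1 now gives (3), since $(2K-1)\sqrt r+(r+1)/2=cK$. ∎

### A.3 Proof of Corollary 4.3

The parameters satisfy $\beta\le1$, $\rho\eta\le1$ and $\eta TD\sqrt r=\delta$, so Theorem 4.2 applies. A variance is at most the corresponding second moment, so we may take $\sigma=L$. Also, $K\ge\sqrt r$ gives $c\le3\sqrt r$. The terms of (3) thus satisfy

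$$
\frac{L}{\sqrt T}\le D,\qquad \frac D2+\frac{\beta L^2}{2D}=D,\qquad \frac{cD}{\beta T}\le D,\qquad \frac{\Delta_f}{\eta DTK}=\frac{\sqrt r\Delta_f}{\delta K}\le D.
$$

Hence $\mathcal E\le4D=\epsilon$. Both quantities under the ceilings are at least one, so rounding at most doubles each. Multiplying $T$ by $K$ gives the bound on $N$. ∎

## B Comparison with the Regret-Based Proof

Both proofs use weak convexity at the new iterate, the martingale estimate, and the epoch average of subgradients. The table lists the other steps of Liu et al. (2026, Appendix B).

| Step in the original proof | Replacement here |
|---|---|
| Clipping is the projection onto the spectral-norm ball, and so is nonexpansive | $\min(s,D)\,(s-D)_+=D(s-D)_+$ |
| Auxiliary quadratic losses and a regret bound, from strong convexity, Young's inequality and $\beta\le1/8$ (their Lemma B.1) | The expanded square (4) |
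| A random comparator and a descent inequality for each epoch (their Lemma 4.2) | One sum over the run, and the identity (2) |
| A bound on deviations from the epoch mean (their Lemma B.3) | The triangle inequality |

The regret argument measures an epoch's gradient sum by testing it against a chosen direction. That direction changes with the epoch, so the potential is restarted $K$ times, and the original proof charges $rD^2$ at each restart. Inequality (4) controls the norm of the clipped-off part directly. No direction has to be chosen, and the initial energy $rD^2$ is charged once. This accounts for both the shorter proof and the better dependence on $r$.

## C The Oracle Assumption

If $G(W;\xi)$ is a subgradient of the $L$-Lipschitz function $F(\cdot;\xi)$, then $\|G\|\le L$, as used by Liu et al. Suppose instead that the oracle is only unbiased with variance at most $\sigma^2$, with no other link to $F$. Then $\mathbb E\|G\|^2\le L^2+\sigma^2$, and Theorem 4.2 holds with $L^2+\sigma^2$ in place of $L^2$. This still implies (1) whenever $\sigma\le L$. For unrestricted $\sigma$, however, (1) fails under this reading.

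To see this, take $m=n=1$, $F(w;\xi)=|w|$ and $W_0=0$, so that $L=1$ and $\Delta_f=0$. Set

$$
\rho=\eta=1,\qquad D=\tfrac18,\qquad\beta=\tfrac1{64},\qquad K=2,\qquad\delta=TD.
$$

Let $G(w;\xi)=\operatorname{sign}(w)+\xi$, where $\xi=-17$ with probability $0.99$ and $\xi=1683$ otherwise. This oracle is unbiased and has finite variance.

Whenever $\xi_t=-17$, we have $G_t\le-16$. Then $\widehat M_t\le D-16\beta=-D$, and so $W_{t+1}=W_t+D$. At every other step, $W_{t+1}\ge W_t-D$. If $S$ counts the indices $t<2T$ with $\xi_t\ne-17$, it follows that

$$
\overline W^{(2)}\ge\Big(\frac{3T-1}{2}-2S\Big)D.
$$

As $T\to\infty$, the ratio $S/T$ tends to $0.02$ in probability. With probability tending to one, we therefore have $\overline W^{(2)}>\delta$ and $\partial_\delta f(\overline W^{(2)})=\{1\}$. Thus $\liminf_{T\to\infty}\mathcal E\ge1/2$, while the right side of (1) tends to $D+\beta/D=1/4$.
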